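\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\pu}{\mathsf u}
\newcommand{\pf}{\mathsf f}

\begin{document}

\title{Capacity Formulas of AGN Channels with Finite Constellations, Driven by ARMA Noise with Unstable Zeros and Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For additive Gaussian noise (AGN) channels driven by autoregressive moving average (ARMA) noise with known initial state, the IID Gaussian rate of Louka, Kourtellaris and Charalambous contains a term $\log|a|$, due to an unstable zero $a$, which costs no power. We determine how much of this gain survives when the input lies in a constellation of $q$ points. The noise may have any order and any poles, provided no zero lies on the unit circle or cancels a pole. Call a zero \emph{resonant} if it is a root of a nonzero polynomial whose coefficients are differences of constellation points. (i) If no unstable zero is resonant, every IID input achieves exactly the smaller of its entropy and $\bar I+\sum_{|a_i|>1}\log|a_i|$, where $\bar I$ is its rate over the stable channel with the same frequency response. The nonfeedback capacity is the limit of the corresponding block maxima. (ii) If there are unstable zeros and none is resonant, the capacities with and without feedback equal $\log q$ precisely from a finite power threshold onward. (iii) For first-order noise with a resonant unstable zero, both capacities are below $\log q$ at every power. For binary inputs and ARMA$(a,1/a)$ noise with nonresonant $|a|>1$, we obtain the nonfeedback capacity in closed form. In this family, at high power, both capacities are discontinuous in $a$ on a dense subset of an interval.
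\end{abstract}

\section{Introduction}
We study the AGN channel
\begin{equation}
Y_t=X_t+V_t,\qquad X_t\in\cA,\qquad t=1,\dots,n,
\end{equation}
where $\cA\subset\R$ has $q$ points, $2\le q<\infty$. To vary the power we take $\cA=\sqrt\kappa\,\cA_1$, with $\cA_1$ fixed and $\kappa>0$. There is no other input constraint. With $z$ denoting the unit delay, the noise satisfies
\begin{equation}
\mathsf c(z)V_t=\mathsf a(z)W_t,\qquad \mathsf a(z)=\prod_i(1-a_iz),\qquad \mathsf c(z)=\prod_j(1-c_jz),
\end{equation}
where the $W_t$ are IID $N(0,K_W)$, $K_W>0$. The $a_i$ are the zeros of the noise and the $c_j$ are its poles. A zero is unstable if $|a_i|>1$. The first-order case is the ARMA$(a,c)$ noise of \cite{lkc}. The following hold throughout the paper.

\smallskip
\noindent{\it Standing assumptions. The polynomials $\mathsf a$ and $\mathsf c$ are real and coprime, $|a_i|\ne1$ for all $i$, and the initial state $S_1=s$ of the noise is known to the encoder and the decoder.}
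\smallskip

A feedback code sends $X_t=e_t(\mathsf M,s,Y^{t-1})$ for a uniform message $\mathsf M$. We write $C^{fb}$ and $C$ for the capacities with and without feedback, under vanishing average error probability. Logarithms are natural, $H$ is discrete entropy and $h$ is differential entropy.

We have two aims.

1) To prove a tight lower bound on the rate of every IID input over a finite constellation. It shows that the gain from unstable zeros does not need Gaussian inputs.

2) To construct examples in which part of this gain is lost for an arithmetic reason, and in which feedback cannot restore the full rate $\log q$.

\subsection{Literature Review}
3) {\it Gaussian inputs.} Cover and Pombra \cite{cp} characterized capacity under an average power constraint. For stationary noise see \cite{kim,fs}, and for state space noise see \cite{skh,ckl}. The closest work is \cite{lkc}, whose Theorem~II.5 gives the rate $C_{LB}^{\infty,nfb}(\kappa)$ of an IID $N(0,\kappa)$ input for stable and unstable ARMA$(a,c)$ noise. Put
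\begin{equation}
G(z)=\frac{\mathsf c(z)}{\sqrt{K_W}\,\mathsf a(z)}.
\end{equation}
For $|a|>1$ that rate can be written as
\begin{equation}\label{gauss}
C_{LB}^{\infty,nfb}(\kappa)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1+\kappa|G(e^{i\omega})|^2\big)\,d\omega+\log|a|.
\end{equation}
Indeed, both sides equal $\frac12\log\big[(r_0+\sqrt{r_0^2-4r_1^2})/(2K_W)\big]$, where $r_0=\kappa(1+c^2)+K_W(1+a^2)$ and $r_1=\kappa c+K_Wa$. The derivation in \cite{lkc} uses the Kalman filter, and so relies on the input being Gaussian.

4) {\it Finite constellations.} Bounds such as those of \cite{sl,cs} concern intersymbol interference with a stable response. After whitening, an unstable zero gives an exponentially growing response, and we know of no earlier rate formula for finite constellations in that case. The idea that expanding dynamics can act as an error-correcting code appears in the analog codes of Chen and Wornell \cite{cw}.

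5) {\it Entropy of random power series.} An unstable zero lets the decoder measure $\sum_ta^{-t}X_t$ very accurately. For IID binary inputs the law of this sum is a Bernoulli convolution.

5.1) Garsia \cite{garsia} introduced the entropy rate of such sums. Hochman \cite{hoch} computed their dimension under exponential separation, and Varj\'u \cite{varju} did so for transcendental parameters. Saglietti, Shmerkin and Solomyak \cite{sss} treated random self-similar measures under exponential separation. In 2026 the dimension formula on the line was proved with no separation assumption by OpenAI \cite{oai} and by Kittle and Kogler \cite{kk}. Diagonal systems in higher dimension are treated in \cite{rr,rap}.

5.2) The channel requires a formula that is conditional on a noisy observation of the inputs, and that allows complex and repeated zeros. The theorems just cited do not state this, so we prove it in full as Theorem~\ref{thm:modes}. The method is not ours. The use of sums of independent copies to detect fair two-point laws at fine scales, and the placement of these laws in disjoint windows, are in \cite{oai}. Variance across scales is the tool of \cite{kk}, and two-point decompositions appear in \cite{varjuac}. Invariant subspaces enter as in \cite{hochd}, and induction on the dimension as in \cite{rr,rap}. Our contribution is the set of channel theorems that follow from the conditional formula.

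\subsection{Main Problem: Summary of Results and Comparisons}
Let $G(z)=\sum_{k\in\mathbb Z}g_kz^k$ be the Laurent expansion on the unit circle. The $g_k$ decay exponentially. For block length $n$, the \emph{reference channel} is
\begin{equation}\label{ref}
\bar U^n=G_nX^n+N^n,\qquad G_n=[g_{t-j}]_{t,j=1}^n,
\end{equation}
where the $N_t$ are IID $N(0,1)$. It is the stable channel with frequency response $G$. For an IID input let $\bar I=\lim\frac1nI(X^n;\bar U^n)$, and define
\begin{equation}
R_0=\sum_{|a_i|>1}\log|a_i|.
\end{equation}
In this notation the right side of (\ref{gauss}) is $\bar I+R_0$.

\begin{problem}\label{prob}
For inputs in a finite constellation $\cA$:\\
(a) Is $\bar I+R_0$ still achievable whenever it does not exceed the input entropy?\\
(b) When does the capacity, with or without feedback, equal $\log q$?
\end{problem}

\begin{definition}
A zero $a_i$ is \emph{resonant} if it is a root of a nonzero polynomial with coefficients in $\cA-\cA$. The noise is \emph{nonresonant} if no unstable zero is resonant.
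\end{definition}

Reversing the polynomial shows that $a_i$ may be replaced by $1/a_i$ in this definition. Resonance does not depend on $\kappa$, and only countably many numbers are resonant. For binary inputs they are the roots of polynomials with coefficients $0,\pm1$. In that case an unstable zero is nonresonant if it is transcendental, or rational, or of modulus at least $2$.

For nonresonant noise, Theorem~\ref{thm:iid} answers Problem~\ref{prob}(a): the rate of every IID input is
\begin{equation}\label{main}
I=\min\{H(X_1),\ \bar I+R_0\}.
\end{equation}
The lower bound is the difficult half. The same theorem gives a multi-letter formula for resonant noise, and Theorem~\ref{thm:cap} gives $C$ for nonresonant noise.

Theorem~\ref{thm:fb} answers Problem~\ref{prob}(b). For ARMA$(a,c)$ noise with $|a|>1$, each of $C$ and $C^{fb}$ equals $\log q$ if and only if $a$ is nonresonant and the uniform IID input has $\bar I+\log|a|\ge\log q$. The last inequality holds from a finite power onward. Without unstable zeros, the rate $\log q$ is not attained at any power.

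Theorem~\ref{thm:closed} gives a closed form for ARMA$(a,1/a)$ noise with nonresonant $|a|>1$. With binary inputs, $a=3/2$ carries exactly one bit per use at finite power. The larger zero $a=(1+\sqrt5)/2$ never does, even with feedback.

\section{Characterization of Achievable Rates and Capacity}
Let $G(z)=\sum_{k\ge0}\gamma_kz^k$ be the Taylor expansion at the origin, and put $\gamma_k=0$ for $k<0$. Subtract the response to $s$ from $Y^n$ and apply this causal filter. The result is
\begin{equation}\label{white}
U_t=\sum_{j\le t}\gamma_{t-j}X_j+N_t,\qquad N_t=W_t/\sqrt{K_W}.
\end{equation}
The sequences $U^t$ and $Y^t$ determine each other. Hence we work with (\ref{white}), and no rate depends on the value of $s$.

\subsection{$n$-Block Mutual Information and the Reference Channel}
For a square integrable random vector $S$ and side information $\eta$, write
\[
J(S|\eta)=I(S;S+Z|\eta)=h(S+Z|\eta)-h(Z).
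\]
Here and below, $Z$ is a standard Gaussian vector independent of the other variables. We write $J(S,S'|\eta)$ when the argument is the stacked vector $(S,S')$.

\begin{lemma}\label{lem:J}
Let $S,D$ take values in $\R^N$.\\
(a) $J(S|\eta)$ is unchanged if a function of $\eta$ is added to $S$, and does not increase if $\eta$ is enlarged. It is at most $H(S|\eta)$ for discrete $S$, and
\[
J(S|\eta)\le\tfrac12\log\det(I+\Ex SS^T)\le\tfrac N2\log(1+\Ex|S|^2/N)\le\tfrac12\Ex|S|^2.
\]
(b) $J(S,S'|\eta)=J(S|\eta)+J(S'|\eta,S+Z)\le J(S|\eta)+J(S'|\eta)$.\\
(c) $J(QS|\eta)\le J(S|\eta)+N\log\max\{1,\|Q\|\}$ for every matrix $Q$ with $N$ columns.\\
(d) $|J(S+D|\eta)-J(S|\eta)|\le2\sqrt{N\,\Ex|D|^2}$, whatever the dependence between $S$ and $D$.
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the chain rule and the maximum entropy property of the Gaussian law. If $\|Q\|\le1$, the observation of $QS$ is a degraded version of that of $S$. For a scalar $t\ge1$,
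\[
J(tS|\eta)=h(S+Z/t|\eta)-h(Z)+N\log t\le J(S|\eta)+N\log t.
\]
These two facts give (c). For (d), let $\epsilon^2=\Ex|D|^2/N>0$ and $\theta=\epsilon/(1+\epsilon)$. Apply (c) with $Q=[\sqrt{1-\theta}\,I,\ \sqrt\theta\,I]$, and then (b), (c) and (a):
\[
J(S+D|\eta)\le J\Big(\frac S{\sqrt{1-\theta}}\Big|\eta\Big)+J\Big(\frac D{\sqrt\theta}\Big|\eta\Big)
\le J(S|\eta)+\frac N2\log\big[(1+\epsilon)(1+\epsilon+\epsilon^2)\big].
\]
The last term is at most $2N\epsilon$. Exchanging $S$ and $S+D$ completes the proof.
\end{proof}

Let $\pu(z)=\prod_{|a_i|>1}(1-a_iz)$ have degree $p$. Identify $\R[z]/(\pu)$ with $\R^p$, and let $A$ be multiplication by $z$. Its eigenvalues are the reciprocals of the unstable zeros, so $|\det A|=e^{-R_0}$. Define
\[
X^n(z)=\sum_{j=1}^nX_jz^{j-1},\qquad \Phi_n=X^n(z)\bmod\pu .
\]
For $n=km$, let $G_n^{[m]}$ be block diagonal with $k$ blocks equal to $G_m$.

\begin{theorem}[$n$-block mutual information]\label{thm:block}
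For every input $X^n\in\cA^n$ independent of the noise,
\begin{equation}\label{split}
I(X^n;Y^n|s)=J(G_nX^n,\ A^{-n}\Phi_n)+O(\sqrt n).
\end{equation}
If $m$ divides $n$, then
\begin{equation}\label{cut}
|(G_n-G_n^{[m]})x|^2\le c_0\,n/m\qquad\text{for all }x\in\cA^n.
\end{equation}
The constants depend only on the channel and $\cA$.
\end{theorem}

\begin{proof}
If $p=0$, then $\gamma_k=g_k$ and (\ref{split}) is immediate. Let $p\ge1$. For a Laurent polynomial $P$, let $L(P)$ be minus the sum of the residues of $G(z)P(z)/z$ at the roots of $\pu$. It vanishes on multiples of $\pu$, so it defines a real linear functional on $\R[z]/(\pu)$. Comparing contour integrals over the unit circle and over a small circle gives $\gamma_k-g_k=L(z^{-k})$ for all $k\in\mathbb Z$. With $\Psi=A^{-n}\Phi_n$, this yields
\[
U^n=G_nX^n+O_n\Psi+N^n,
\]
where row $t$ of the $n\times p$ matrix $O_n$ is $LA^{n+1-t}$.

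Suppose $LA^kP=0$ for $k=1,\dots,p$. Since $A$ is invertible, the Cayley--Hamilton theorem gives $L(QP)=0$ for every polynomial $Q$. The derivatives of a complex polynomial $Q$ at the roots of $\pu$ can be prescribed freely, so $GP$ has no pole at these roots. Coprimality then gives $P=0\bmod\pu$. Thus $O_n^TO_n$ is positive definite for $n\ge p$. It increases with $n$ and is bounded. Hence, for $n\ge p$, the singular values of $O_n$ lie in a fixed compact subset of $(0,\infty)$.

In orthonormal coordinates write $G_nX^n=(S',S'')$, where $S''\in\R^p$ is the component in the range of $O_n$. Then $|S''|=O(\sqrt n)$. Regard $O_n\Psi$ as a vector in this range and put $\zeta=S'+Z$. Lemma~\ref{lem:J}(b) gives
\[
I(X^n;U^n)=J(S')+J(S''+O_n\Psi|\zeta),\qquad
J(G_nX^n,\Psi)=J(S')+J(S'',\Psi|\zeta).
\]
The two conditional terms have dimension at most $2p$. By Lemma~\ref{lem:J}(c),(d), each equals $J(\Psi|\zeta)+O(\sqrt n)$. This proves (\ref{split}).

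At position $i$ of a block, the entry of $(G_n-G_n^{[m]})x$ is bounded by a constant times $\sum_{|j|\ge\min(i,m+1-i)}|g_j|$. By exponential decay, the squares of these bounds have a sum over $i$ that is bounded independently of $m$. This proves (\ref{cut}).
\end{proof}

Thus the decoder has, in effect, the reference output and a checksum $\Phi_n$ of the input, read with a resolution of $nR_0$ nats. We must find how much information this checksum adds to the reference output.

\subsection{Conditional Information Rate of the Unstable Modes}
In this subsection $A$ is any invertible real $p\times p$ matrix of spectral radius less than one. Let $(\xi_j,\eta_j)$, $j\ge0$, be IID pairs, where $\xi_j$ lies in a finite set $\mathcal D\subset\R^p$ and $\eta_j$ is a random vector. Put
\[
\eta=(\eta_j)_{j\ge0},\qquad \Theta_n=\sum_{j<n}A^j\xi_j,\qquad \Theta=\sum_{j\ge0}A^j\xi_j .
\]
For an $A$-invariant subspace $E$, define
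\[
\chi_E=-\log|\det(A|_E)|,\qquad H_E=\lim_n\frac1nH(\Theta_n\bmod E\,|\,\eta).
\]
The limit exists by subadditivity, and $\chi_{\{0\}}=0$.

\begin{theorem}[Rate of the unstable modes]\label{thm:modes}
With the minimum taken over all $A$-invariant subspaces,
\begin{equation}
\lim_n\frac1nJ(A^{-n}\Theta_n|\eta)=\min_E\,(\chi_E+H_E).
\end{equation}
\end{theorem}

The proof uses two constructions and two lemmas. By Lemma~\ref{lem:J}(c), changing the inner product changes $J$ by $O(1)$, so we assume $\rho=\|A\|<1$. Let
\[
F_n=J(A^{-n}\Theta|\eta),\qquad d=\liminf_nF_n/n.
\]
Since $A^{-n}(\Theta-\Theta_n)$ is bounded, $F_n=J(A^{-n}\Theta_n|\eta)+O(1)$.

{\it Increments.} For integers $k<l$, put
\[
\Delta_{k,l}(S|\eta)=J(A^{-l}S|\eta)-J(A^{-k}S|\eta).
\]
Let $\Omega_l=A^{-l}S+Z$. The observation at level $k$ can be realized as $\Omega_k=A^{l-k}\Omega_l+Z'$, with $Z'$ an independent nondegenerate Gaussian vector. Therefore
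\begin{equation}\label{incr}
\Delta_{k,l}(S|\eta)=I(S;\Omega_l|\Omega_k,\eta)=h(\Omega_l|\Omega_k,\eta)-h(Z|A^{l-k}Z+Z').
\end{equation}
So increments are nonnegative, and revealing more side information does not increase them.

{\it Fair signs.} Fix $n$ and $l$, and let $\Omega=A^{-l}\Theta_n+Z$. Let $\Theta_n^*$ be a conditionally independent copy of $\Theta_n$ given $(\Omega,\eta_0^{n-1})$. Define
\[
M_{n,l}=\tfrac12(\Theta_n+\Theta_n^*),\qquad D_{n,l}=\tfrac12A^{-l}(\Theta_n-\Theta_n^*),\qquad v_{n,l}=\Ex|D_{n,l}|^2 .
\]
The two copies are exchangeable. Hence, for an independent fair sign $\sigma$,
\begin{equation}\label{sign}
(\Theta_n,\ \eta_0^{n-1})\ \text{ has the same law as }\ (M_{n,l}+\sigma A^lD_{n,l},\ \eta_0^{n-1}).
\end{equation}
Both $\Omega-A^{-l}\Theta_n$ and $\Omega-A^{-l}\Theta_n^*$ are standard Gaussian, so
\begin{equation}\label{fourth}
\Ex|D_{n,l}|^4\le\beta:=\Ex|Z|^4 .
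\end{equation}
The mean square error in estimating $A^{-l}\Theta_n$ from $(\Omega,\eta)$ is $2v_{n,l}$. Subtracting the conditional mean and using Lemma~\ref{lem:J}(a)--(c), we get
\begin{equation}\label{var}
\Delta_{l,l+1}(\Theta_n|\eta)\le J(A^{-l-1}\Theta_n|\eta,\Omega)\le\|A^{-1}\|^2v_{n,l}.
\end{equation}

\begin{lemma}\label{lem:hidden}
Suppose $d<H_{\{0\}}$. Then there are a vector $w\ne0$ and pairs $(n_i,l_i)$ with $l_i-n_i\to\infty$, such that
\[
\liminf_i\Pb(|D_{n_i,l_i}-w|<\delta)>0\qquad\text{for every }\delta>0.
\]
\end{lemma}

\begin{proof}
We first show that, with $c_1$ independent of $n$ and $\tau$,
\begin{equation}\label{count}
\#\{l\in\mathbb Z:v_{n,l}\ge\tau\}\le c_1n\log^2(1/\tau),\qquad 0<\tau\le\tfrac12 .
\end{equation}
Let $v_{n,l}\ge\tau$. Call $D=D_{n,l}$ \emph{good} if $\tau/4\le|D|^2\le4\beta/\tau$. Smaller values contribute at most $\tau/4$ to $\Ex|D|^2$, and by (\ref{fourth}) so do larger values. Thus $D$ is good with probability at least $\tau^2/(8\beta)$.

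Take $k=\lceil8\beta/\tau^2\rceil$ independent copies of $(\Theta_n,\eta_0^{n-1})$. Let $\Sigma$ be the sum of their first components, and let $\boldsymbol\eta$ collect their side information. The law of $(\Sigma,\boldsymbol\eta)$ does not depend on $l$. Represent each copy by (\ref{sign}). With probability at least $1/2$, some copy has a good $D$. Reveal every $M$, every $D$, and every sign except that of the first good copy. By (\ref{incr}), for each integer $b\ge1$,
\[
\Delta_{l-b,l+b}(\Sigma|\boldsymbol\eta)\ge\tfrac12\inf_{x\text{ good}}\big[J(\sigma A^{-b}x)-J(\sigma A^bx)\big].
\]
For a fixed vector $y$, the number $J(\sigma y)$ depends only on $|y|$ and increases from $0$ to $\log2$. Also $|A^{-b}x|\ge\rho^{-b}|x|$ and $|A^bx|\le\rho^b|x|$. So there is $b=O(\log(1/\tau))$, independent of $n$ and $l$, for which the right side is at least $1/4$.

On the other hand, $J(A^{-l}\Sigma|\boldsymbol\eta)$ is nondecreasing in $l$ and lies in $[0,H(\Sigma)]$. The sum $\Sigma$ is determined by the number of occurrences of each digit at each of the $n$ positions. Therefore
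\[
\sum_{l\in\mathbb Z}\Delta_{l-b,l+b}(\Sigma|\boldsymbol\eta)\le2bH(\Sigma)\le2bn|\mathcal D|\log(k+1),
\]
which proves (\ref{count}).

Now put $\alpha=(H_{\{0\}}-d)/(2\|A^{-1}\|^2)$. Choose $\tau_0\in(0,1/2]$ with $c_1\int_0^{\tau_0}\log^2(1/\tau)\,d\tau<\alpha$. Fix an integer $i\ge1$. Since $\Theta_n$ takes finitely many values, $J(A^{-l}\Theta_n|\eta)\to H(\Theta_n|\eta)$ as $l\to\infty$. Lemma~\ref{lem:J}(c) gives $J(A^{-n-i}\Theta_n|\eta)\le F_n+O(i)$. Summing (\ref{var}), we find an $n$ for which
\[
\sum_{l\ge n+i}v_{n,l}\ge\alpha n .
\]
If all these terms were below $\tau_0$, their sum would be at most $\int_0^{\tau_0}\#\{l:v_{n,l}\ge\tau\}\,d\tau$, which is less than $\alpha n$ by (\ref{count}). Hence there is a pair $(n_i,l_i)$ with $l_i-n_i\ge i$ and $v_{n_i,l_i}\ge\tau_0$.

By (\ref{fourth}), a subsequence of the $D_{n_i,l_i}$ converges in law, and the limit has second moment at least $\tau_0$. Any nonzero $w$ in the support of the limit has the required property along this subsequence.
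\end{proof}

Let $E$ be the smallest $A$-invariant subspace containing $w$. It has a basis $w,Aw,\dots,A^{r-1}w$. Let $\pi$ be the orthogonal projection onto $E^\perp$ and let $\hat A=\pi A|_{E^\perp}$, so that $\pi A=\hat A\pi$. The \emph{quotient system} has matrix $\hat A$ and pairs $(\pi\xi_j,\eta_j)$. Its analogues of $F_m$ and $d$ are $\hat F_m=J(\pi A^{-m}\Theta|\eta)$ and $\hat d=\liminf\hat F_m/m$.

\begin{lemma}\label{lem:gain}
If $d<H_{\{0\}}$, then $d\ge\chi_E+\hat d$.
\end{lemma}

\begin{proof}
Fix $m\ge2$. In this proof the $O(1)$ terms do not depend on $m$, or on the integers $\nu$ and $T$ chosen below.

{\it Step 1: the gain from fair signs along $E$.} Let $B=\sum_{j<r}B_jA^jw$, where each $B_j$ is a sum of $\nu$ fair signs. All signs are independent of each other and of $(\Theta,\eta)$. The vector $B$ lies in a fixed lattice of $E$, and its atoms have mass at most $\nu^{-r/2}$. So $B+Z$ has density $O(\nu^{-r/2})$, and $J(B)\ge\frac r2\log\nu-O(1)$. With $\Omega=B+A^{-m}\Theta+Z$, the chain rule gives
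\begin{equation}\label{fine}
J(B+A^{-m}\Theta|\eta)\ge I(\Theta;\pi\Omega|\eta)+I(B;\Omega|\Theta,\eta)\ge\hat F_m+\tfrac r2\log\nu-O(1).
\end{equation}
Let $Q=A^m[w,\dots,A^{r-1}w]$. Then $\frac12\log\det Q^TQ=-m\chi_E+O(1)$. Choose $\nu$ so large that $\nu Q^TQ\succeq I$. Since $\Theta$ is bounded, Lemma~\ref{lem:J}(a),(d) give
\begin{equation}\label{coarse}
J(A^mB+\Theta|\eta)\le\tfrac12\log\det(I+\nu Q^TQ)+O(1)\le\tfrac r2\log\nu-m\chi_E+O(1).
\end{equation}

{\it Step 2: finding these signs inside $\Theta$.} Apply Lemma~\ref{lem:hidden} with $\delta=1/\nu$, and write $D_i=D_{n_i,l_i}$. After passing to a subsequence, the probabilities $\Pb(|D_i-w|<1/\nu)$ are bounded away from zero, and
\begin{equation}\label{sparse}
l_1-n_1\ge m+p,\qquad l_{i+1}-n_{i+1}\ge l_i+p .
\end{equation}
Give index $i$ the type $j_i=i\bmod r$. Keep a finite number of indices, so large that for independent $D_i$ the following event $\mathcal G$ has probability at least $1-1/m$: each type has at least $\nu$ indices with $|D_i-w|<1/\nu$.

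Let $T\ge\max_il_i$. Window $i$ consists of the $n_i$ consecutive positions that start at $s_i=T+m+j_i-l_i$. By (\ref{sparse}), the windows are disjoint subsets of $\{0,\dots,T-1\}$. We may therefore use (\ref{sign}) independently in each window without changing the law of $(\Theta,\eta)$. Window $i$ then contributes
\[
A^{s_i}M_i+\sigma_iA^{T+m+j_i}D_i
\]
to $\Theta$. The positions from $T$ onward contribute $A^T\Theta'$. The pair $(\Theta',\eta_T^\infty)$ is a copy of $(\Theta,\eta)$, independent of the earlier positions.

Reveal all digits before $T$ that lie outside the windows, and all $M_i$ and $D_i$. On $\mathcal G$, select the first $\nu$ indices of each type with $|D_i-w|<1/\nu$, and reveal every other sign. The selected signs remain independent and fair. On $\mathcal G$, up to a known vector,
\[
A^{-T}\Theta=A^m(B+\varepsilon)+\Theta',\qquad|\varepsilon|\le r,
\]
with $B$ as in Step 1. By Lemma~\ref{lem:J}(d), the error $\varepsilon$ changes the left sides of (\ref{fine}) and (\ref{coarse}) by $O(1)$. Outside $\mathcal G$ the conditional increment is nonnegative. Thus (\ref{incr}), (\ref{fine}) and (\ref{coarse}) give
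\[
F_{T+m}-F_T=\Delta_{T,T+m}(\Theta|\eta)\ge(1-1/m)\big(m\chi_E+\hat F_m-O(1)\big).
\]
This holds for all large $T$, so the right side is at most $md$. Divide by $m$ and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Let $E$ now be any invariant subspace. If $S\in E$ is bounded by a fixed constant, the determinant bound in Lemma~\ref{lem:J}(a) gives
\begin{equation}\label{vol}
J(A^{-n}S)\le n\chi_E+O(1).
\end{equation}
Revealing $\Theta_n\bmod E$ costs $H(\Theta_n\bmod E|\eta)$ and leaves unknown only a bounded vector in $E$. Hence $\limsup F_n/n\le\chi_E+H_E$.

It remains to find an invariant $E'$ with $d\ge\chi_{E'}+H_{E'}$. We use induction on $p$, the case $p=0$ being trivial. If $d\ge H_{\{0\}}$, take $E'=\{0\}$. Otherwise Lemma~\ref{lem:gain} gives $E\ne\{0\}$ with $d\ge\chi_E+\hat d$. The induction hypothesis for the quotient system gives an invariant $E'\supseteq E$ with $\hat d\ge(\chi_{E'}-\chi_E)+H_{E'}$. Combining the two inequalities completes the proof.
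\end{proof}

\subsection{Nonfeedback Rates of IID Inputs and Nonfeedback Capacity}
We return to the channel, with $A$ as in Theorem~\ref{thm:block}. The response in (\ref{white}) may be unbounded, so we first check that information rates are achievable.

\begin{lemma}\label{lem:stable}
Let the input consist of IID blocks $\mathbf X_1,\mathbf X_2,\ldots\in\cA^m$, independent of the noise. Then
\begin{equation}\label{equiv}
I:=\lim_n\frac1nI(X^n;Y^n|s)=\frac1m\big[H(\mathbf X_1)-H(\mathbf X_1|U^\infty)\big],
\end{equation}
and $C\ge I$.
\end{lemma}

\begin{proof}
We follow the usual proof of the Shannon--McMillan theorem \cite{pet}. Let $f_k=-\log\Pb(\mathbf X_1|U^{km})$. It is a function of the IID sequence of input and noise blocks. Let $\vartheta$ be the shift of that sequence. Since $\mathbf X_1$ takes finitely many values, the martingale theorem for conditional information gives $f_k\to f_\infty$ in $L^1$, with $\Ex f_\infty=H(\mathbf X_1|U^\infty)$.

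Given the first $j$ input blocks, subtract their response from $U$. The first $jm$ outputs become pure noise, and the later ones are the outputs of the channel restarted at rest. Hence
\[
-\log\Pb(X^{km}|U^{km})=\sum_{j=0}^{k-1}f_{k-j}\circ\vartheta^j .
\]
After division by $k$, this converges to $\Ex f_\infty$ in $L^1$, by the ergodic theorem. So the normalized information density converges in $L^1$ to the right side of (\ref{equiv}). Feinstein's lemma shows that every rate below such a limit is achievable \cite{vh}. Other block lengths are handled by padding the code and by monotonicity of $I(X^n;U^n)$ in $n$.
\end{proof}

For a real divisor $\pf$ of $\pu$ with $\pf(0)=1$, let $R(\pf)$ be the sum of $\log|a_i|$ over its factors. For an IID input define
\[
I_\pf=\lim_n\frac1nI\big(X^n;\ \bar U^n,\ X^n(z)\bmod\pf\big).
\]
Here the remainder is observed exactly. In particular $I_1=\bar I$.

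\begin{theorem}[Rates of IID inputs]\label{thm:iid}
For every IID input on $\cA$, the limits $I_\pf$ exist, and the information rate is
\begin{equation}\label{general}
I=\min_{\pf\,|\,\pu}\{I_\pf+R_0-R(\pf)\}.
\end{equation}
It is achievable without feedback. If the noise is nonresonant, then $I=\min\{H(X_1),\bar I+R_0\}$.
\end{theorem}

\begin{proof}
The $A$-invariant subspaces are the ideals $E=(\pf)/(\pu)$. Reduction modulo $E$ is reduction modulo $\pf$, and $\chi_E=R_0-R(\pf)$.

Let $m$ be a prime so large that distinct eigenvalues of $A$ have distinct $m$th powers. The eigenvalues are nonzero, so $z\mapsto z^m$ has an analytic inverse near them. Hermite interpolation then expresses $A$ as a real polynomial in $A^m$. Thus $A$ and $A^m$ have the same invariant subspaces.

Consider any input made of IID blocks of length $m$, and put
\[
\xi_j=\sum_{i=1}^mX_{jm+i}z^{i-1}\bmod\pu,\qquad \eta_j=G_mX_{jm+1}^{jm+m}+Z_j,
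\]
with independent standard Gaussian $Z_j$. Let $n=km$. By (\ref{cut}) and Lemma~\ref{lem:J}(d), replacing $G_n$ by $G_n^{[m]}$ in (\ref{split}) costs at most $n\epsilon_m+o(n)$, where
\[
\epsilon_m=2\sqrt{c_0/m}.
\]
Lemma~\ref{lem:J}(b) gives
\[
J(G_n^{[m]}X^n,A^{-n}\Phi_n)=kI(X^m;\bar U^m)+J\Big((A^m)^{-k}\sum_{j<k}(A^m)^j\xi_j\,\Big|\,\eta\Big).
\]
Applying Theorem~\ref{thm:modes} to $A^m$, we obtain
\begin{equation}\label{approx}
\Big|I-\min_{\pf\,|\,\pu}\{I_\pf^{[m]}+R_0-R(\pf)\}\Big|\le\epsilon_m,
\qquad
I_\pf^{[m]}=\lim_k\frac1nI\big(X^n;\ \eta_0^{k-1},\ X^n(z)\bmod\pf\big).
\end{equation}

Now let the input be IID, and put $P_n=X^n(z)\bmod\pf$. Then
\[
I(X^n;\bar U^n,P_n)=H(P_n)+J(G_nX^n|P_n).
\]
Rounding $n$ down to a multiple of $m$ changes this by $O(m)$. To see this, reveal the deleted inputs and note that the deleted outputs have bounded signals. For a multiple of $m$, replacing $G_n$ by $G_n^{[m]}$ costs at most $n\epsilon_m$. So the upper and lower limits defining $I_\pf$ are both within $\epsilon_m$ of $I_\pf^{[m]}$. Letting $m\to\infty$ through primes proves that $I_\pf$ exists and gives (\ref{general}). Achievability is Lemma~\ref{lem:stable}.

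If the noise is nonresonant and $\pf\ne1$, then $\pf$ divides no nonzero polynomial with coefficients in $\cA-\cA$. Hence $P_n$ determines $X^n$, and $I_\pf=H(X_1)$. The minimum in (\ref{general}) is then attained at $\pf=1$ or at $\pf=\pu$. This gives the last claim, which also holds when $\pu=1$ because $\bar I\le H(X_1)$.
\end{proof}

\begin{theorem}[Nonfeedback capacity]\label{thm:cap}
If the noise is nonresonant, then $C=\lim_mC_m$, where
\begin{equation}
C_m=\frac1m\max_{\Pb_{X^m}\text{ on }\cA^m}\min\big\{H(X^m),\ I(X^m;\bar U^m)+mR_0\big\}.
\end{equation}
Moreover $|C-C_m|\le\epsilon_m=O(m^{-1/2})$ for all large primes $m$.
\end{theorem}

\begin{proof}
Let $m$ be a large prime, and use IID blocks with the maximizing law. In (\ref{approx}) we have $mI_1^{[m]}=I(X^m;\bar U^m)$, and $mI_\pf^{[m]}=H(X^m)$ for $\pf\ne1$. Lemma~\ref{lem:stable} gives $C\ge C_m-\epsilon_m$.

For any input, (\ref{split}), Lemma~\ref{lem:J}(b) and (\ref{vol}) give
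\[
I(X^n;U^n)\le I(X^n;\bar U^n)+nR_0+O(\sqrt n).
\]
Also $I(X^n;U^n)\le H(X^n)$. Fano's inequality therefore gives $C\le\liminf C_n$.

Finally, fix $m$, let $k=\lfloor n/m\rfloor$, and let $\mathbf X$ have the average of the laws of the first $k$ blocks of $X^n$. Subadditivity, concavity in the input law, and (\ref{cut}) give
\[
H(X^n)\le kH(\mathbf X)+O(m),\qquad J(G_nX^n)\le kJ(G_m\mathbf X)+n\epsilon_m+O(m).
\]
Thus $\limsup C_n\le C_m+\epsilon_m$. The three inequalities imply both claims.
\end{proof}

\subsection{The Full-Rate Regime of Feedback Capacity}
Let $I^u$ and $\bar I^u$ be the rates of the uniform IID input over the channel and over the reference channel.

\begin{theorem}[Full rate with and without feedback]\label{thm:fb}
\mbox{}\\
(a) The statements $I^u=\log q$, $C=\log q$ and $C^{fb}=\log q$ are equivalent.\\
(b) Suppose the noise is nonresonant, $R_0>0$ and $\cA=\sqrt\kappa\,\cA_1$. Then
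\[
\kappa_*=\inf\{\kappa>0:\bar I^u(\kappa)+R_0\ge\log q\}
\]
is finite, and the statements in (a) hold at $\kappa>0$ if and only if $\kappa\ge\kappa_*$.\\
(c) Suppose $\pu$ divides a nonzero polynomial with coefficients in $\cA-\cA$. Then $C^{fb}<\log q$ at every power. This covers noise without unstable zeros, and ARMA$(a,c)$ noise with a resonant unstable zero.
\end{theorem}

\begin{proof}
(a) For a feedback code, $\mathsf M$ is independent of $N^n$, and $U^n$ is a function of $(X^n,N^n)$. Hence
\begin{equation}\label{fbent}
I(\mathsf M;U^n)\le I(\mathsf M;X^n|N^n)\le\sum_{t=1}^nH(X_t|X^{t-1},N^{t-1})\le n\log q .
\end{equation}
So $I^u\le C\le C^{fb}\le\log q$, and it suffices to show that $C^{fb}=\log q$ implies $I^u=\log q$.

Fix $\epsilon\in(0,1/4)$ and take feedback codes of rate $\log q-\epsilon$ with vanishing error probability. By Fano's inequality, $H(\mathsf M|U^n)=o(n)$. By (\ref{fbent}), the divergence of the law of $X_t$ given $(X^{t-1},N^{t-1})$ from the uniform law is at most $\epsilon+o(1)$ on average.

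We use the sequential coupling of Marton \cite{marton}. With fresh randomness at each time, construct $\tilde X_t$ from $(X^t,N^{t-1})$ so that, given $(X^{t-1},N^{t-1})$, it is uniform and maximally coupled to $X_t$. Then $\tilde X_t$ is uniform given all earlier inputs, noises and coupling variables. The noise $N_t$ is independent of these and of $\tilde X_t$. Therefore $\tilde X^n$ is uniform IID and independent of $N^n$.

Let $\Xi_t=X_t-\tilde X_t$. For large $n$, Pinsker's inequality gives $\frac1n\sum_t\Pb(\Xi_t\ne0)\le\sqrt\epsilon$. With $h_2$ the binary entropy function, it follows that
\[
H(\Xi^n)\le n\big[h_2(\sqrt\epsilon)+2\sqrt\epsilon\log q\big].
\]
Let $\tilde U^n$ be the output for the input $\tilde X^n$ and the same noise. By linearity, given $\Xi^n$, the outputs $U^n$ and $\tilde U^n$ determine each other, as do the two inputs. Also $X^n$ is a function of $(\mathsf M,U^n)$. Thus
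\[
H(\tilde X^n|\tilde U^n)\le H(\Xi^n)+H(X^n|U^n,\Xi^n)\le H(\Xi^n)+H(\mathsf M|U^n).
\]
Dividing by $n$ gives $\log q-I^u\le h_2(\sqrt\epsilon)+2\sqrt\epsilon\log q$. Now let $\epsilon\to0$.

(b) By Theorem~\ref{thm:iid}, $I^u=\log q$ if and only if $\bar I^u+R_0\ge\log q$. By Lemma~\ref{lem:J}(c), $\bar I^u(\kappa)$ is nondecreasing and continuous for $\kappa>0$. It remains to show that it tends to $\log q$.

Let $v$ be the variance of the uniform law on $\cA_1$. The best affine estimate of $X^n/\sqrt\kappa$ from $\bar U^n$ has mean square error per symbol
\[
\frac vn\operatorname{tr}(I+\kappa vG_n^TG_n)^{-1}\ \longrightarrow\ \frac1{2\pi}\int_{-\pi}^\pi\frac{v\,d\omega}{1+\kappa v|G(e^{i\omega})|^2}.
\]
Here we use Szeg\H{o}'s theorem: for absolutely summable $g_k$, the eigenvalues of $G_n^TG_n$ are asymptotically distributed as $|G|^2$ on the circle \cite{gray}. Since $G\ne0$ almost everywhere, the integral tends to zero as $\kappa\to\infty$. Rounding the estimates to $\cA_1$ and applying Fano's inequality to each symbol gives $\bar I^u(\kappa)\to\log q$.

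(c) There are words $x,x'\in\cA^k$ whose difference polynomial $P$ is a nonzero multiple of $\pu$. After deleting their common prefix, we may assume $x_1\ne x_1'$. The function $GP$ has no pole in the closed unit disc, so its Taylor coefficients are square summable. A square summable shift of IID Gaussian noise gives an equivalent law. Hence the laws of $U^\infty$ given $X^k=x$ and given $X^k=x'$ are equivalent. They would be mutually singular if $X_1$ were a function of $U^\infty$. So $H(X_1|U^\infty)>0$, and (\ref{equiv}) gives $I^u<\log q$. Part (a) completes the proof.
\end{proof}

\begin{remark}
In the full-rate regime, (\ref{equiv}) gives $H(X_1|U^\infty)=0$. By successive subtraction, an uncoded uniform input sequence is then almost surely determined by the infinite output sequence.
\end{remark}

\subsection{Closed-Form Formulas and Resonant Examples for ARMA$(a,1/a)$ Noise}
Let
\[
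C_B(x)=\log2-\Ex\log\big(1+e^{-2x-2\sqrt xZ}\big)
\]
be the capacity of the memoryless binary-input Gaussian channel at signal-to-noise ratio $x$.

\begin{theorem}\label{thm:closed}
Consider ARMA$(a,c)$ noise with $|a|>1$ and $c=1/a$.\\
(a) If $a$ is nonresonant, then
\begin{equation}
C=\max_{\Pb_X\text{ on }\cA}\min\big\{H(X),\ \log|a|+I(X;X+|a|\sqrt{K_W}\,Z)\big\}.
\end{equation}
For $\cA=\{\pm\sqrt\kappa\}$ this is
\begin{equation}\label{bpsk}
C=\min\Big\{\log2,\ \log|a|+C_B\Big(\frac\kappa{a^2K_W}\Big)\Big\}.
\end{equation}
(b) Let $\cA=\{\pm\sqrt\kappa\}$ and $1<a_0<2$, and suppose $C_B(\kappa/(4K_W))\ge\log(2/a_0)$. For $a\in[a_0,2]$, both $C$ and $C^{fb}$ equal $\log2$ if $a$ is nonresonant, and both are smaller if $a$ is resonant. The resonant values are dense in $[a_0,2]$, and both capacities are discontinuous at each of them.
\end{theorem}

\begin{proof}
(a) On the unit circle $|G|^2=1/(a^2K_W)$. So the matrix $[g_{t-j}]$, with $t\in\mathbb Z$ and $1\le j\le m$, has Gram matrix $I/(a^2K_W)$. Let $Q_m$ be the square root of the Gram matrix of its rows with $t\notin\{1,\dots,m\}$. Then
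\[
G_m^TG_m+Q_m^TQ_m=I/(a^2K_W),
\]
and exponential decay gives $|Q_mx|^2=O(1)$ for $x\in\cA^m$. By Lemma~\ref{lem:J}(a)--(c), uniformly over input laws,
\[
I(X^m;\bar U^m)=J(G_mX^m,Q_mX^m)+O(1)=I(X^m;X^m+|a|\sqrt{K_W}\,Z)+O(1).
\]
The last channel is memoryless. Replacing $X^m$ by an IID input with the average marginal decreases neither its entropy nor its mutual information over this channel. Theorem~\ref{thm:cap} now gives the formula. For binary inputs the uniform law maximizes both terms.

(b) For nonresonant $a$, use (\ref{bpsk}) and $C\le C^{fb}\le\log2$. For resonant $a$, use Theorem~\ref{thm:fb}(c). The resonant values are countable, so each is a limit of nonresonant ones. This gives the discontinuity.

For density, let $b\in(1,2)$ and take the greedy expansion $1=\sum_{j\ge1}d_jb^{-j}$ with $d_j\in\{0,1\}$. The function $x\mapsto\sum_{j\le n}d_jx^{-j}$ is at most $1$ at $b$. At any fixed $b'\in(1,b)$ it exceeds $1$ for large $n$. So it equals $1$ at a point of $(b',b]$, and that point is resonant.
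\end{proof}

\begin{remark}
For this noise, (\ref{gauss}) reads $\log|a|+\frac12\log(1+\kappa/(a^2K_W))$. By (\ref{bpsk}), at nonresonant $a$ a binary input keeps the whole term $\log|a|$ until the rate reaches one bit, and no binary nonfeedback code does better. For $a=3/2$, one bit is reached at $\kappa_*=\frac94K_WC_B^{-1}(\log\frac43)$.
\end{remark}

\begin{remark}
Let $a=(1+\sqrt5)/2$, with binary inputs. The words $(+,-,-)$ and $(-,+,+)$ have the same checksum, so $C^{fb}<\log2$ at every power. Hence (\ref{main}) fails for the uniform input at high power. It also fails at low power. As $\kappa\to0$ we have $\bar I^u\to0$, and (\ref{general}) tends to
\[
\min\Big\{\log a,\ \lim_n\frac1nH\Big(\sum_{t\le n}a^{-t}X_t\Big)\Big\}.
\]
Garsia \cite{garsia} proved that the second term is less than $\log a$ for every Pisot number $a\in(1,2)$, and the golden ratio is such a number.
\end{remark}

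\section{Conclusion}
For ARMA noise under the standing assumptions, we found the information rate of every IID input on a finite constellation. For nonresonant noise, the gain $R_0$ from the unstable zeros survives in full until the rate reaches the input entropy. This determines the nonfeedback capacity and, when $R_0>0$, the exact power at which the feedback capacity reaches $\log q$. Resonant first-order noise shows that the arithmetic hypothesis cannot be dropped. We have not determined the feedback capacity outside the full-rate regime, a closed form for the capacity at resonance, or the effect of zeros on the unit circle.

\end{document}
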